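\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage[utf8]{inputenc}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\AK}{\mathcal{A}_{\mathcal{K}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\loc}{\mathrm{loc}}

\title{Mixed controllability and sharp logarithmic stabilization of a 1-d heat and wave cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a 1-d heat equation with a Neumann control at one end, whose trace at the other end drives a 1-d wave equation. Davron, Marx and Lissy state a controllability theorem and a stabilization theorem for this system. We give a short constructive proof of the first: in any time $T\geq 2$, the heat component can be steered exactly to zero and the wave component arbitrarily close to any target. The second asserts closed-loop decay at the rate $1/\sqrt{1+t}$ for data in the domain of the generator, and we show that it is false. For such data no linear feedback, bounded or not, gives a better uniform rate than $(\log t)^{-2}$, and an explicit bounded feedback attains this rate. The proofs use only power series, Fourier series and elementary semigroup theory.
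\end{abstract}

\section{Introduction}
This paper is concerned with the control and the stabilization of the cascade
\begin{equation}\label{eq:system}
\left\lbrace \begin{array}{llll}
z_t = z_{xx}, & z_x(t,0)=0, & z_x(t,1)=u(t), & \quad t>0,\ 0<x<1,\\
w_{tt} = w_{xx}, & w_x(t,0)=z(t,0), & w(t,1)=0, & \quad t>0,\ 0<x<1,
\end{array}\right.
\end{equation}
in which the control $u$ reaches the wave only through the signal $y(t):=z(t,0)$. It is the model problem of Davron, Marx and Lissy \cite{DML}, who state two theorems about it.

We reprove their controllability theorem \cite[Theorem 1.4]{DML} in full, by a direct construction. We cannot do the same for their polynomial stabilization theorem \cite[Theorem 1.6]{DML}, because \emph{that statement is false}. We disprove it, and prove the version with the optimal rate. Our proofs use no result of \cite{DML}, and we do not revisit the abstract theory developed there.

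\subsection{Well-posedness}
The state $\bZ=(z,w,w_t)$ is complex valued and belongs to
\[
\X=L^2(0,1)\times W,\qquad W=\{w\in H^1(0,1):w(1)=0\}\times L^2(0,1),
\]
where $\|(w,\tilde w)\|_W^2=\|w_x\|_{L^2}^2+\|\tilde w\|_{L^2}^2$. As in \cite{DML}, the solution is obtained by solving the heat equation by transposition, and then the wave equation with the resulting boundary datum $y$. For $\bZ^0\in\X$ and $u\in L^2_\loc[0,\infty)$ this gives a curve $\bZ\in C([0,\infty);\X)$, see \S\ref{sec:fourier}. We write $\A$ for the generator of the uncontrolled semigroup, $\A_{-1}:\X\to D(\A^*)'$ for its extension and $\mathcal B$ for the control operator. All three are made explicit in \S\ref{sec:sylv}.

\subsection{Controllability}
Mixed controllability, with one component controlled exactly and the other approximately, was studied by Zuazua \cite{Zuazua} in thermoelasticity. The next statement is \cite[Theorem 1.4]{DML}, with a smooth control in place of an $L^2$ one.

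\begin{Theorem}\label{theo:mixed}
Let $T\geq2$, $\bZ^0\in\X$, $(w^T,\tilde w^T)\in W$ and $\epsilon>0$. There is $u\in C_c^\infty(0,T)$ for which the solution of \eqref{eq:system} starting from $\bZ^0$ satisfies
\[
z(T)=0,\qquad \|(w(T),w_t(T))-(w^T,\tilde w^T)\|_W<\epsilon.
\]
\end{Theorem}

The proof in \cite{DML} is by duality. It takes the null controllability of the heat equation as known, completes the state space for an observation norm, extends the adjoint flow to the completion, and concludes by a range inclusion theorem and unique continuation. We need none of these steps: we choose $y$ first, and read $z$ and $u$ from a power series.

This series is the flatness parametrization of Laroche, Martin and Rouchon \cite{LMR}. Martin, Rosier and Rouchon \cite{MRR} obtained null controllability by joining it to the free solution, and B\'arcena-Petisco and Zuazua \cite{BZ} obtained approximate tracking by applying it to mollified signals (see \cite{DL} for exact tracking). Our observation is that these two constructions can simply be added.

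\subsection{Stabilization}
We keep the notion of feedback of \cite[Definition 3.12]{DML}. A linear map $\K:D(\K)\subset\X\to\mathbb C$, possibly unbounded, is a \emph{feedback} if the part $\AK$ of $\A_{-1}+\mathcal B\K$ in $\X$ generates a $C_0$-semigroup. It \emph{stabilizes at the rate} $m(\cdot)$ if
\begin{equation}\label{eq:rate}
\forall \bZ^0\in D(\AK),\quad\forall t>0,\qquad \|e^{t\AK}\bZ^0\|_\X\leq m(t)\|\bZ^0\|_{D(\AK)},
\end{equation}
with the graph norm on the right. The assertion of \cite[Theorem 1.6]{DML} is that some feedback achieves $m(t)=c/\sqrt{1+t}$. The first item below contradicts it.

\begin{Theorem}\label{theo:lower}
\begin{enumerate}
\item[]
\item If a feedback satisfies \eqref{eq:rate} with a bounded function $m$, then
\[
\liminf_{t\to\infty}\,(\log t)^2\,m(t)>0.
\]
In particular, no feedback stabilizes \eqref{eq:system} at a polynomial rate.
\item There is $\bZ^0\in\bigcap_{N\geq1}D(\A^N)$ such that, for every $u\in L^2_\loc[0,\infty)$ and every $\delta>0$, the solution starting from $\bZ^0$ satisfies $\limsup_{t\to\infty}t^\delta\|\bZ(t)\|_\X=\infty$.
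\end{enumerate}
\end{Theorem}

The first item also proves the conjecture of \cite[\S1.3]{DML} that exponential feedback stabilization is impossible. The reason is that a signal of frequency $\mu$ is attenuated by a factor of about $e^{-\sqrt{|\mu|/2}}$ when it crosses the heat equation. This factor is known: it appears in \cite{DL}, and in \cite{DML} it is used to rule out null controllability and, through \cite{RZ}, open-loop exponential stabilization. The logarithmic bound turns out to be sharp.

\begin{Theorem}\label{theo:upper}
There is a bounded feedback $\K:\X\to\mathbb C$, given by \eqref{eq:feedback}, whose semigroup is bounded and strongly stable, and which satisfies \eqref{eq:rate} with
\[
m(t)=\frac{c}{(\log(2+t))^{2}}
\]
for some $c>0$.
\end{Theorem}

The design is that of \cite{DML}: a Sylvester equation removes the coupling, and a collocated feedback is applied in the new variables. This is the forwarding method, see also \cite{MBA,Natarajan}. We count the mean of $z$ as one more undamped mode, so that no preliminary Robin feedback and no perturbed spectrum are needed. To estimate the decay we compare damped and undamped trajectories, as Haraux does in \cite{Haraux}, and split the frequencies. This route from weak observability to decay is classical, see \cite{Russell,AT,CPSST}, and we carry it out directly, without resolvent estimates.

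\medskip
Section \ref{sec:cascade} describes the solutions and proves Theorem \ref{theo:mixed}. Section \ref{sec:stab} proves Theorems \ref{theo:lower} and \ref{theo:upper}. Appendix \ref{sec:app} locates the error in the proof of \cite[Theorem 1.6]{DML}.

\section{Considerations on the heat-wave cascade}\label{sec:cascade}
\subsection{Fourier coordinates}\label{sec:fourier}
Put $\lambda_j=(j\pi)^2$ for $j\geq0$, $e_0=1$, and $e_j(x)=\sqrt2\cos(j\pi x)$ for $j\geq1$. In terms of the coefficients $\zeta_j=\int_0^1ze_j\,dx$, the heat equation reads
\begin{equation}\label{eq:heat}
\dot\zeta_j=-\lambda_j\zeta_j+e_j(1)u,\qquad y=\sum_{j\geq0}e_j(0)\zeta_j.
\end{equation}
For $j\geq1$, Duhamel's formula and the inequalities of Cauchy--Schwarz and Young give
\[
\sup_{[0,T]}|\zeta_j|\leq|\zeta_j(0)|+\frac{\|u\|_{L^2(0,T)}}{\sqrt{\lambda_j}},\qquad
\|\zeta_j\|_{L^2(0,T)}\leq\frac{|\zeta_j(0)|}{\sqrt{2\lambda_j}}+\frac{\sqrt2\,\|u\|_{L^2(0,T)}}{\lambda_j}.
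\]
The first bound is square summable and the second is summable. Hence $z\in C([0,T];L^2(0,1))$, and the series for $y$ converges in $L^2(0,T)$.

For the wave component, put $\Lambda=\pi(\mathbb Z+\frac12)$ and
\[
a_\mu=\int_0^1\big(w_t\cos(\mu x)-iw_x\sin(\mu x)\big)\,dx,\qquad\mu\in\Lambda.
\]
Each of the families $\sqrt2\cos(\mu x)$ and $\sqrt2\sin(\mu x)$, $0<\mu\in\Lambda$, is an orthonormal basis of $L^2(0,1)$, so $(w,w_t)\mapsto(a_\mu)$ is unitary from $W$ onto $\ell^2(\Lambda)$. After integration by parts, the wave equation reads
\begin{equation}\label{eq:wave}
\dot a_\mu=i\mu a_\mu-y,\qquad\text{that is,}\qquad a_\mu(t)=e^{i\mu t}\Big(a_\mu(0)-\int_0^te^{-i\mu s}y(s)\,ds\Big).
\end{equation}
The functions $e^{i\mu s}/\sqrt2$, $\mu\in\Lambda$, form an orthonormal basis of $L^2$ on any interval of length $2$. Therefore $(w,w_t)\in C([0,T];W)$. Moreover, for a fixed initial state, the affine map
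\begin{equation}\label{eq:onto}
L^2(0,T)\ni y\longmapsto(w(T),w_t(T))\in W
\end{equation}
is continuous, and it is onto when $T\geq2$.

\subsection{Mixed controllability}
We call a smooth function $f$ on an open interval \emph{Gevrey} if, on each compact subinterval, $|f^{(n)}|\leq C^{n+1}(n!)^{3/2}$ for some $C$ and all $n\geq0$. Analytic functions are Gevrey, and so are sums and products of Gevrey functions, by Leibniz's rule. The standard bump $\exp(-t^{-2}(1-t)^{-2})\mathbf 1_{(0,1)}(t)$ is Gevrey on $\mathbb R$, see \cite[Lemma IV.3]{BZ}. Mollifying with it, one obtains Gevrey cut-off functions, and the density in $L^2(0,T)$ of the Gevrey functions with compact support in $(0,T)$.

\begin{proof}[Proof of Theorem \ref{theo:mixed}]
For $f$ Gevrey on $(0,T)$, set
\[
z[f](t,x)=\sum_{n\geq0}f^{(n)}(t)\frac{x^{2n}}{(2n)!}.
\]
Since $(2n)!\geq(n!)^2$, this series and all its termwise derivatives converge locally uniformly on $(0,T)\times\mathbb R$. Thus $z[f]$ is a smooth solution of the heat equation, with $\partial_xz[f](t,0)=0$ and $z[f](t,0)=f(t)$.

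Let $\theta=\sum_j\zeta_j(0)e^{-\lambda_jt}e_j$ be the uncontrolled heat solution. Its trace $\eta=\theta(\cdot,0)$ belongs to $L^2(0,T)$ and is analytic for $t>0$. Expanding each cosine in powers of $x$ gives $\theta=z[\eta]$. The rearrangement is legitimate because $\sum_j|\zeta_j(0)|e^{-\lambda_jt}\cosh(j\pi x)<\infty$ for $t>0$.

By \eqref{eq:onto}, some $y_*\in L^2(0,T)$ steers the wave exactly to $(w^T,\tilde w^T)$. Take a Gevrey cut-off $\chi$ equal to $1$ near $0$ and to $0$ near $T$. Take a Gevrey function $g$, compactly supported in $(0,T)$, so close to $y_*-\chi\eta$ in $L^2(0,T)$ that
\[
y:=\chi\eta+g
\]
steers the wave to within $\epsilon$ of the target. The function $z[y]$ equals $\theta$ for $t$ near $0$ and vanishes for $t$ near $T$. It is therefore the heat component of the solution with control $u:=\partial_xz[y](\cdot,1)\in C_c^\infty(0,T)$. It vanishes at time $T$, and its trace at $x=0$ is $y$, as required.
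\end{proof}

\section{Logarithmic stabilization}\label{sec:stab}
In this section $\lesssim$ denotes an inequality up to a constant that does not depend on the time, the frequency or the solution, and $\asymp$ denotes two such inequalities.

\subsection{The Sylvester equation}\label{sec:sylv}
In Fourier coordinates the Sylvester equation can be solved entry by entry. This leads to the variables
\begin{equation}\label{eq:p}
p_\mu=a_\mu-\sum_{j\geq0}\frac{e_j(0)\,\zeta_j}{\lambda_j+i\mu}\quad(\mu\in\Lambda),\qquad p_0=\zeta_0=\int_0^1z\,dx.
\end{equation}
Put $\Lambda_0=\Lambda\cup\{0\}$, $p=(p_\mu)_{\mu\in\Lambda_0}$, and let $\Omega=\operatorname{diag}(i\mu)$, a skew-adjoint operator on $\ell^2(\Lambda_0)$. The norm and the inner product of this space are written without subscript. Define $b=(b_\mu)_{\mu\in\Lambda_0}$ by
\[
b_0=1,\qquad b_\mu=-\frac1{\sqrt{i\mu}\,\sinh\sqrt{i\mu}}\quad(\mu\in\Lambda).
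\]
We have $\sinh(\operatorname{Re}\rho)\leq|\sinh\rho|\leq\cosh(\operatorname{Re}\rho)$, and $\operatorname{Re}\sqrt{i\mu}=\sqrt{|\mu|/2}$. Hence $|b_\mu|\asymp|\mu|^{-1/2}e^{-\sqrt{|\mu|/2}}$ on $\Lambda$. In particular $b\in\ell^2(\Lambda_0)$, and
\begin{equation}\label{eq:b}
|b_\mu|\gtrsim e^{-\sqrt{|\mu|}},\qquad|\mu b_\mu|\lesssim e^{-\sqrt{|\mu|}/2}\qquad(\mu\in\Lambda_0).
\end{equation}

\begin{Proposition}\label{prop:diag}
The map $\bZ\mapsto((\zeta_j)_{j\geq1},p)$ is an isomorphism from $\X$ onto $\ell^2\times\ell^2(\Lambda_0)$. It transforms \eqref{eq:system} into the scalar equations
\begin{equation}\label{eq:diag}
\dot\zeta_j=-\lambda_j\zeta_j+e_j(1)u\quad(j\geq1),\qquad\dot p_\mu=i\mu p_\mu+b_\mu u\quad(\mu\in\Lambda_0).
\end{equation}
\end{Proposition}

\begin{proof}
The matrix in \eqref{eq:p} is Hilbert--Schmidt, since $|\lambda_j+i\mu|^2\gtrsim(1+j)^{4/3}|\mu|^{4/3}$. The change of variables is triangular with identity diagonal, hence an isomorphism. For $\mu=0$ the equation is \eqref{eq:heat}. For $\mu\in\Lambda$, the term $q_j=-e_j(0)\zeta_j/(\lambda_j+i\mu)$ satisfies
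\[
\dot q_j=i\mu q_j+e_j(0)\zeta_j-\frac{e_j(0)e_j(1)}{\lambda_j+i\mu}\,u.
\]
Sum over $j$; every series converges in $L^2(0,T)$. The middle terms add up to $y$, which cancels the term $-y$ of \eqref{eq:wave}. The coefficient of $u$ is $b_\mu$, by the partial fraction expansion
\[
\sum_{j\in\mathbb Z}\frac{(-1)^j}{(j\pi)^2+\rho^2}=\frac1{\rho\sinh\rho}.
\]
Conversely, \eqref{eq:diag} determines the coordinates from their initial values, so the two systems have the same solutions.
\end{proof}

In these coordinates $\A$ and $\A_{-1}$ are diagonal, and $\mathcal B$ is the column $((e_j(1))_{j\geq1},b)$. So a state $\bZ\in D(\K)$ lies in $D(\AK)$ exactly when the right-hand sides of \eqref{eq:diag}, with $u=\K\bZ$, are square summable. They are then the coordinates of $\AK\bZ$.

\subsection{Obstruction to polynomial decay}
Since $\dot p_0=u$, the control can be eliminated from \eqref{eq:diag}. For $\mu\in\Lambda$ put $r_\mu=p_\mu-b_\mu p_0$. These are linear forms on $\X$, bounded uniformly in $\mu$.

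\begin{Lemma}\label{lem:key}
Every solution of \eqref{eq:system}, whatever the control $u\in L^2_\loc[0,\infty)$, satisfies
\begin{equation}\label{eq:r}
\dot r_\mu=i\mu r_\mu+i\mu b_\mu p_0,
\end{equation}
and, for all $t\geq0$ and $\mu\in\Lambda$,
\begin{equation}\label{eq:key}
|r_\mu(\bZ^0)|\lesssim\|\bZ(t)\|_\X+e^{-\sqrt{|\mu|}/2}\int_0^t\|\bZ(s)\|_\X\,ds.
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{eq:diag}, $\dot r_\mu=i\mu p_\mu$, which is \eqref{eq:r}. Integration gives
\[
r_\mu(\bZ^0)=e^{-i\mu t}r_\mu(\bZ(t))-i\mu b_\mu\int_0^te^{-i\mu s}p_0(s)\,ds,
\]
and \eqref{eq:key} follows from \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
For the first item, constants may depend on $\K$ and on $\sup m$. An orbit $\bZ(t)=e^{t\AK}\bZ^0$ with $\bZ^0\in D(\AK)$ is of class $C^1$ and satisfies \eqref{eq:diag} with $u(t)=\K\bZ(t)$. This control is continuous, being equal to $\dot p_0$. So Lemma \ref{lem:key} applies to the orbit.

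Fix $\lambda>0$ in the resolvent set of $\AK$. For $0<\mu\in\Lambda$, let $\mathbf F^\mu$ be the state with $z=0$, $a_\mu=1$ and all other wave coefficients zero. The states
\[
\bZ^\mu=(\lambda-\AK)^{-1}\mathbf F^\mu
\]
satisfy $\|\bZ^\mu\|_{D(\AK)}\lesssim1$. By \eqref{eq:r} at $t=0$,
\[
1=r_\mu(\mathbf F^\mu)=r_\mu(\lambda\bZ^\mu-\AK\bZ^\mu)=(\lambda-i\mu)\,r_\mu(\bZ^\mu)-i\mu b_\mu\,p_0(\bZ^\mu).
\]
The last term tends to $0$ as $\mu\to\infty$, so $|r_\mu(\bZ^\mu)|\gtrsim1/\mu$ for large $\mu$. Applying \eqref{eq:key} and \eqref{eq:rate} to the orbit of $\bZ^\mu$, we get, for large $\mu$ and all $t>0$,
\[
\frac1\mu\lesssim m(t)+t\,e^{-\sqrt\mu/2}.
\]
For large $t$, choose the smallest $\mu\in\Lambda$ with $\mu\geq16(\log t)^2$. Then $(\log t)^{-2}\lesssim m(t)+1/t$, which proves the first item.

For the second item, let $\bZ^0$ have $z^0=0$ and $a_\mu=e^{-|\mu|^{1/3}}$. It belongs to every $D(\A^N)$ by Proposition \ref{prop:diag}, and $r_\mu(\bZ^0)=e^{-|\mu|^{1/3}}$. Suppose that some control gives $\|\bZ(t)\|_\X\leq C(1+t)^{-\delta}$ for all $t\geq0$. Then \eqref{eq:key} with $t=e^{\sqrt{|\mu|}/4}$ yields
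\[
e^{-|\mu|^{1/3}}\lesssim C\big(e^{-\delta\sqrt{|\mu|}/4}+e^{-\sqrt{|\mu|}/4}\big),
\]
which fails for large $|\mu|$.
\end{proof}

\begin{Remark}
The obstruction does not depend on the precise definition of a feedback. The proof of the first item applies to any $C_0$-semigroup on $\X$ whose orbits starting in the domain of the generator solve \eqref{eq:system} for some $u\in L^2_\loc[0,\infty)$.
\end{Remark}

\subsection{Collocated feedback}
From now on, $\K$ is the bounded linear form
\begin{equation}\label{eq:feedback}
\K\bZ=-\langle p,b\rangle=-\int_0^1z\,dx-\sum_{\mu\in\Lambda}\overline{b_\mu}\,p_\mu.
\end{equation}
It is real on real states, because $p_{-\mu}=\overline{p_\mu}$ for such states and $b_{-\mu}=\overline{b_\mu}$. In closed loop, $p$ solves $\dot p=Lp$, where
\[
L=\Omega-\langle\cdot,b\rangle b,\qquad D(L)=D(\Omega).
\]
This is a bounded dissipative perturbation of $\Omega$, so it generates a contraction semigroup. With $p(t)=e^{tL}p(0)$ and $u(t)=-\langle p(t),b\rangle$, we have the energy identity
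\begin{equation}\label{eq:energy}
\|p(t)\|^2+2\int_0^t|u(s)|^2ds=\|p(0)\|^2.
\end{equation}

\begin{Proposition}\label{prop:closed}
The map $\K$ is a feedback, and $\bZ(t)=e^{t\AK}\bZ^0$ satisfies
\begin{equation}\label{eq:transfer}
\|\bZ(t)\|_\X\lesssim e^{-t}\|\bZ^0\|_\X+\|p(t/2)\|,\qquad p(t)=e^{tL}p(0).
\end{equation}
In particular, the semigroup is bounded.
\end{Proposition}

\begin{proof}
Given $\bZ^0\in\X$, let $S(t)\bZ^0$ be the solution of \eqref{eq:system} with the control $u(t)=-\langle e^{tL}p(0),b\rangle$. By \eqref{eq:diag} its $p$-coordinate is $e^{tL}p(0)$, so $u(t)=\K S(t)\bZ^0$. By \S\ref{sec:fourier} and time invariance, $S$ is a $C_0$-semigroup.

We have $|u|\leq\|b\|\,\|p\|$, and $\|p(\cdot)\|$ is non-increasing. Splitting Duhamel's integral at $t/2$ gives, for $j\geq1$,
\[
|\zeta_j(t)|\leq e^{-t}|\zeta_j(0)|+\frac{\sqrt2\,\|b\|}{\lambda_j}\big(e^{-t}\|p(0)\|+\|p(t/2)\|\big).
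\]
Summing the squares proves \eqref{eq:transfer} for $S$, which is therefore bounded.

It remains to identify the generator $G$ of $S$. Differentiating the coordinates at $t=0$ shows that $G\subset\AK$, and $1-G$ is onto since $S$ is bounded. Also $1-\AK$ is injective: if $\AK\bZ=\bZ$, then $Lp=p$, so $p=0$ and $\K\bZ=0$, and then $(1+\lambda_j)\zeta_j=0$ for all $j\geq1$. Hence $G=\AK$.
\end{proof}

\subsection{A logarithmic rate}
\begin{proof}[Proof of Theorem \ref{theo:upper}]
Let $\|\bZ^0\|_{D(\AK)}\leq1$. Then $p(0)\in D(L)$ and $\|p(0)\|+\|Lp(0)\|\lesssim1$. Since $e^{tL}$ is a contraction commuting with $L$, and $L-\Omega$ is bounded,
\begin{equation}\label{eq:regular}
\|p(t)\|+\|\Omega p(t)\|\lesssim1\qquad(t\geq0).
\end{equation}

\noindent\underline{Step 1:} The dissipation controls the weighted modes $b_\mu p_\mu$.

\smallskip
Take the inner product with $b$ in Duhamel's formula
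\[
p(t+s)=e^{s\Omega}p(t)+\int_0^se^{(s-\sigma)\Omega}b\,u(t+\sigma)\,d\sigma.
\]
For $0\leq s\leq4$ this gives
\[
\Big|\sum_{\mu\in\Lambda_0}e^{i\mu s}\,\overline{b_\mu}\,p_\mu(t)\Big|\leq|u(t+s)|+\|b\|^2\int_t^{t+4}|u(\sigma)|\,d\sigma.
\]
As $\Lambda_0\subset\frac\pi2\mathbb Z$, the functions $e^{i\mu s}$ are orthogonal in $L^2(0,4)$. Taking $L^2(0,4)$ norms, we find $\sum_\mu|b_\mu p_\mu(t)|^2\lesssim\int_t^{t+4}|u|^2$. Integration in $t$ and \eqref{eq:energy} yield
\begin{equation}\label{eq:obs}
\int_0^\infty\sum_{\mu\in\Lambda_0}|b_\mu p_\mu(t)|^2\,dt\lesssim1.
\end{equation}

\noindent\underline{Step 2:} We split the frequencies.

\smallskip
Let $N>0$. Using \eqref{eq:b} for $|\mu|\leq N$ and \eqref{eq:regular} for $|\mu|>N$, we have
\[
\|p(s)\|^2\lesssim e^{2\sqrt N}\sum_{\mu\in\Lambda_0}|b_\mu p_\mu(s)|^2+\frac1{N^2}.
\]
Average over $0<s<t$. Since $\|p(\cdot)\|$ is non-increasing, \eqref{eq:obs} gives
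\[
\|p(t)\|^2\lesssim\frac{e^{2\sqrt N}}t+\frac1{N^2}.
\]
For $t\geq2$, the choice $\sqrt N=\frac14\log t$ gives $\|p(t)\|\lesssim(\log t)^{-2}$. By \eqref{eq:transfer}, $\|\bZ(t)\|_\X\lesssim(\log(2+t))^{-2}$ for all $t\geq0$. Strong stability follows, because the semigroup is bounded and $D(\AK)$ is dense.
\end{proof}

\appendix
\section{The error in the proof of \cite[Theorem 1.6]{DML}}\label{sec:app}
Nothing above depends on this appendix. In \cite[\S3.4]{DML} the heat equation is first given the Robin condition $z_x(1)+\alpha z(1)=0$, with eigenvalues $-\lambda_{j,\alpha}$ and normalized eigenfunctions $e_{j,\alpha}$, $j\geq1$. The polynomial rate is derived from a lower bound of order $1/|\mu|$, for small fixed $\alpha>0$, on the modulus of
\[
\Sigma_\alpha(\mu)=\sum_{j\geq1}\frac{e_{j,\alpha}(0)\,e_{j,\alpha}(1)}{i\mu-\lambda_{j,\alpha}}.
\]
This sum has a closed form. Let $\rho^2=-i\mu$. The solution of $\varphi''=\rho^2\varphi$, $\varphi'(0)=0$, $\varphi'(1)+\alpha\varphi(1)=1$ is a multiple of $\cosh(\rho x)$, and its coefficients are $e_{j,\alpha}(1)/(\lambda_{j,\alpha}+\rho^2)$. Evaluating it at $x=0$ gives
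\[
\Sigma_\alpha(\mu)=-\frac1{\rho\sinh\rho+\alpha\cosh\rho}.
\]
For every fixed $\alpha$ this is $O(e^{-\sqrt{|\mu|/2}})$ as $|\mu|\to\infty$, so the lower bound fails.

The discrepancy comes from the proof of \cite[Lemma 3.13]{DML}, where $x=a\alpha^{1/2}+b\alpha^{3/2}+c\alpha^{5/2}+\cdots$ is substituted into $x\tan x=\alpha$. The coefficient of $\alpha^3$ on the left is
\[
b^2+2ac+\tfrac43a^3b+\tfrac2{15}a^6,
\]
and the term $b^2$ is omitted there. With $a=1$ and $b=-1/6$, one finds $c=11/360$ instead of $2/45$. The term $-7\alpha^2/180$ in the expansion of $e_{1,\alpha}(0)e_{1,\alpha}(1)$ then becomes $-\alpha^2/40$. The difference is $\alpha^2/72$, which cancels exactly the leading term $-\alpha^2/(72i\mu)$ on which the lower bound rests.

\end{document}
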